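# Optimal Margin Bounds for Multi-Class Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how margin bounds for multiple kernel learning depend jointly on the number of classes $c$ and the number of base kernels $p$. For the hypothesis set of Cortes, Mohri and Rostamizadeh (2013), we reduce the factor $c^2\sqrt{\log p}$ in their trace-based bound to $O(\sqrt{c\log(cp)})$, with no further assumption and no logarithm of the sample size. For kernels with a bounded diagonal, we obtain the smaller factor $O(\sqrt{(c+\log p)\log c})$. We prove that both factors are optimal up to universal constants. The upper bounds rest on a chaining argument over partitions of the Rademacher signs, in which one convex potential pays for the entropy of all scales together.

## 1. Introduction

Multiple kernel algorithms learn a convex combination of $p$ base kernels along with a predictor. With two classes, this freedom costs a factor $\sqrt{\log p}$ in the margin bound (Cortes et al., 2010). Cortes et al. (2013) extended that guarantee to $c$ classes in their analysis of the M$^3$K algorithm. Their bound depends on the kernel matrices only through their traces, but it grows as $c^2$.

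Later work offers several ways to reduce this factor. The general margin bounds of Kuznetsov et al. (2014) and Maximov & Reshetova (2016) are linear in $c$. Vector contraction (Lei et al., 2015; Maurer, 2016; Cortes et al., 2016) does better when the regularizer couples the classes. When each class has its own norm constraint, as here, it remains linear in $c$ even for one kernel. Covering arguments reach $\sqrt c$ (Zhang, 2004; Guermeur, 2017; Lei et al., 2019; Foster & Rakhlin, 2019), but they replace the trace by a worst-case quantity and introduce logarithms of the sample size $m$. Foster & Rakhlin (2019) show that their contraction inequality is false for the empirical Rademacher complexity, so it cannot supply a trace bound.

Sharper results exist for related questions. Attias & Kontorovich (2024) show that the fat-shattering dimension of maxima of $c$ bounded linear functions grows at most as $c\log c$, which corresponds to one bounded kernel. Alon et al. (2026) prove uniform convergence at a prescribed scale without extra logarithms. Larsen & Schalburg (2025a;b) give tight binary margin bounds, and Li et al. (2018) study fast multi-class rates for smooth losses. These results do not determine the joint dependence on $c$ and $p$.

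We settle that dependence in two settings. Table 1 compares the bounds. The optimal rates in the two settings differ, so normalizing the base kernels at every point can be better than normalizing their traces, by a factor as large as $\sqrt{c/\log c}$.

*Table 1.* Order of the factor multiplying $\Lambda/(\rho\sqrt m)$, for norm bound $\Lambda$, margin $\rho$ and $p\ge2$.

| Analysis | Traces at most $m$ | $K_k(x,x)\le1$ |
|---|---|---|
| Cortes et al. (2013) | $c^2\sqrt{\log p}$ | $c^2\sqrt{\log p}$ |
| with Kuznetsov et al. (2014) | $c\sqrt{\log p}$ | $c\sqrt{\log p}$ |
| with Foster & Rakhlin (2019) | not applicable | $\sqrt{c\log p}\,\log^{3/2+\epsilon}m$ |
| **Theorems 2, 3 (upper) and 4 (lower)** | $\sqrt{c\log(cp)}$ | $\sqrt{(c+\log p)\log c}$ |

Section 3 introduces our main tool, Section 4 proves the upper bounds, and Section 5 proves the lower bounds.

## 2. Preliminaries

Let $\mathcal Y=[c]=\{1,\dots,c\}$ with $c\ge2$. The sample $S=(z_1,\dots,z_m)$, $z_i=(x_i,y_i)$, is i.i.d. from a distribution $D$ on $\mathcal X\times\mathcal Y$. A hypothesis $h=(h_1,\dots,h_c)$ has margin $\rho_h(x,y)=h_y(x)-\max_{y'\ne y}h_{y'}(x)$. We write
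$$R(h)=\Pr_{z\sim D}[\rho_h(z)\le0],\qquad \widehat R_\rho(h)=\frac1m\sum_{i=1}^m1_{\rho_h(z_i)\le\rho}.$$
The letter $C$ denotes a universal constant, which may change between statements. We make the usual measurability assumptions on suprema.

Let $K_1,\dots,K_p$ be positive semi-definite kernels, with kernel matrices $\mathbf K_k$ on $S$. Let $\Delta$ be the probability simplex in $\mathbb R^p$ and $K_\mu=\sum_k\mu_kK_k$. For $\Lambda>0$ and a non-empty $\mathcal M\subseteq\Delta$, define
$$H_{\mathcal M}=\{h:\ \exists\mu\in\mathcal M,\ \forall y\in\mathcal Y,\ \|h_y\|_{K_\mu}\le\Lambda\}.$$

We recall the choice of $\mathcal M$ made by Cortes et al. (2013). With $(X,Y)\sim D$, let
$$\gamma_K(x,y,y')=\mathrm E[K(x,X)\mid Y=y]-\mathrm E[K(x,X)\mid Y=y'],$$
$$\overline\gamma_K=\mathop{\mathrm E}_{(x,y)\sim D}\Big[\min_{y'\ne y}\gamma_K(x,y,y')\Big],\qquad \widetilde\gamma_k=\mathop{\mathrm E}_{(x,y)\sim D}\Big[\frac1{c-1}\sum_{y'\ne y}\gamma_{K_k}(x,y,y')\Big].$$
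Their hypothesis set is $H^1=H_{\mathcal M_1}$, where $\mathcal M_1=\{\mu\in\Delta:\overline\gamma_{K_\mu}\ge\gamma_0\}$ is assumed non-empty.

A minimum is at most an average, so $\mathcal M_1$ lies in the polytope $\Pi=\{\mu\in\Delta:\mu\cdot\widetilde\gamma\ge\gamma_0\}$. Let $p'$ count the indices with $\widetilde\gamma_k\ge\gamma_0$. Let $p''$ count the pairs with $\widetilde\gamma_k\le\gamma_0\le\widetilde\gamma_{k'}$ and $\widetilde\gamma_k\neq\widetilde\gamma_{k'}$. Each vertex of $\Pi$ is a vertex of $\Delta$ or a point where an edge of $\Delta$ crosses the hyperplane $\mu\cdot\widetilde\gamma=\gamma_0$. Thus $\Pi$ has at most $p'+p''$ vertices. Put
$$T_{\gamma_0}=\max_{\mu\in\Pi}\mathrm{Tr}[\mathbf K_\mu],\qquad N=\min(p,\,p'+p'').$$
For $p'+p''\ge2$, Theorem 2 of Cortes et al. (2013) states that, with probability at least $1-\delta$, every $h\in H^1$ satisfies
$$R(h)\le\widehat R_\rho(h)+\frac{2c^2\Lambda}{m\rho}\sqrt{\tfrac{23}{22}e\lceil\log(p'+p'')\rceil T_{\gamma_0}}+3\sqrt{\frac{\log(2/\delta)}{2m}}.\tag{1}$$

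We use the following parametrization. A *parameter* is a pair $u=(\mu,w)$ with $\mu\in\Delta$ and $w_{y,k}=\mu_kf_{y,k}$, where $f_{y,k}$ lies in the reproducing kernel Hilbert space of $K_k$. We take $f_{y,k}=0$ if $\mu_k=0$, and write $\|f_k\|^2=\sum_y\|f_{y,k}\|^2$. Parameters are always averaged in the coordinates $(\mu,w)$. In these coordinates they form a convex set, and the hypothesis $h^u_y=\sum_kw_{y,k}$ is linear in $u$. By the theorem on sums of kernels (Aronszajn, 1950),
$$\|g\|_{K_\mu}^2=\min\Big\{\sum_k\mu_k\|g_k\|_{K_k}^2:\ g=\sum_k\mu_kg_k\Big\}.\tag{2}$$
Hence every $h\in H_{\mathcal M}$ equals $h^u$ for a parameter with $\mu\in\mathcal M$ and $\sum_k\mu_k\|f_{y,k}\|^2\le\Lambda^2$ for all $y$.

## 3. Concentrated partitions

Fix $\pi\in\Delta$ and $L>0$. With $\mathrm{KL}$ denoting relative entropy, define a potential and a divergence by
$$\Omega(u)=\mathrm{KL}(\mu\|\pi)+L\sum_k\mu_k\|f_k\|^2,$$
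$$\mathrm{Div}(u,\bar u)=\mathrm{KL}(\mu\|\bar\mu)+L\sum_k\mu_k\|f_k-\bar f_k\|^2.$$
If a random parameter $u$ takes finitely many values, each of finite potential, and $\bar u=\mathrm E[u]$, then
$$\mathrm E[\Omega(u)]-\Omega(\bar u)=\mathrm E[\mathrm{Div}(u,\bar u)]\ge0.\tag{3}$$
To check this, expand the logarithms and the squares, and use $\mathrm E[\mu_k]=\bar\mu_k$ and $\mathrm E[\mu_kf_k]=\bar\mu_k\bar f_k$.

Let $\sigma$ be uniform on $\{-1,+1\}^m$, and fix a map $\sigma\mapsto u(\sigma)$ into parameters of finite potential. For a non-empty set $F$ of sign vectors, let $u^F=\mathrm E[u(\sigma)\mid F]$, with components $\mu^F$ and $f^F$.

**Definition 1** (concentrated partition). *Let $s>0$. A partition $\mathcal P$ of $\{-1,+1\}^m$ is* $s$-concentrated *if every cell $B\in\mathcal P$ and every non-empty $F\subseteq B$ satisfy*
$$\Pr[F\mid B]\le\exp\big(1-s\,\mathrm{Div}(u^F,u^B)\big).\tag{4}$$

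Within such a cell, an event that moves the mean parameter far must be rare. The next proposition bounds the entropy needed to achieve this. Write
$$\mathrm{Ent}(\mathcal P)=\sum_{B\in\mathcal P}\Pr[B]\log\frac1{\Pr[B]},\qquad\omega(\mathcal P)=\sum_{B\in\mathcal P}\Pr[B]\,\Omega(u^B).$$

**Proposition 1.** *For every $s>0$, every partition $\mathcal P$ has an $s$-concentrated refinement $\mathcal P'$ with*
$$\mathrm{Ent}(\mathcal P')-\mathrm{Ent}(\mathcal P)\le s\big(\omega(\mathcal P')-\omega(\mathcal P)\big).$$

*Proof.* Among the finitely many refinements of $\mathcal P$, choose $\mathcal P'$ to maximize $s\omega-\mathrm{Ent}$. Comparison with $\mathcal P$ itself gives the stated inequality.

Let $B\in\mathcal P'$, let $F$ be a non-empty proper subset of $B$, and put $q=\Pr[F\mid B]$. By (3), splitting $B$ into $F$ and $B\setminus F$ raises $\omega$ by at least $\Pr[B]\,q\,\mathrm{Div}(u^F,u^B)$. It raises the entropy by
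$$\Pr[B]\Big(q\log\frac1q+(1-q)\log\frac1{1-q}\Big)\le\Pr[B]\,q\log\frac eq.$$
Maximality gives $s\,\mathrm{Div}(u^F,u^B)\le\log(e/q)$, which is (4). The case $F=B$ is trivial. □

Austin (2018) decomposes measures into concentrated pieces by a related potential argument, and deriving tail bounds by conditioning on the tail event goes back to Marton (1986). We also draw on strongly convex regularization (Kakade et al., 2012), on growth functionals in chaining (Talagrand, 2014), and on chaining with information in place of cardinality (Asadi et al., 2018).

## 4. Generalization bounds

We first reduce margin bounds to an estimate on concentrated partitions. We then prove this estimate in terms of traces, and again in terms of diagonals.

### 4.1. A general margin bound

Let $\mathrm{fit}_h(z,+1)=1_{\rho_h(z)\le0}$ and $\mathrm{fit}_h(z,-1)=1_{\rho_h(z)>\rho}$, and define
$$\widehat{\mathfrak F}_S(H)=\mathop{\mathrm E}_\sigma\Big[\sup_{h\in H}\frac1m\sum_{i=1}^m\big(\mathrm{fit}_h(z_i,\sigma_i)-\tfrac12\big)\Big].$$
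A point with margin in $(0,\rho]$ fits neither sign. The classical symmetrization argument (Koltchinskii & Panchenko, 2002) can retain this information.

**Theorem 1.** *Let $H$ be a hypothesis set and $\rho>0$, $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in H$ satisfies*
$$R(h)\le\widehat R_\rho(h)+2\widehat{\mathfrak F}_S(H)+3\sqrt{\frac{\log(2/\delta)}{2m}}.$$

*Proof.* Let $\Psi(S)=\sup_h(R(h)-\widehat R_\rho(h))$. With an independent sample $(z_i')$,
$$\mathrm E[\Psi]\le\mathrm E\Big[\sup_h\frac1m\sum_i\big(\mathrm{fit}_h(z_i',+1)+\mathrm{fit}_h(z_i,-1)-1\big)\Big].$$
Exchange $z_i$ and $z'_i$ whenever $\sigma_i=-1$. The summand becomes $\mathrm{fit}_h(z_i',\sigma_i)+\mathrm{fit}_h(z_i,-\sigma_i)-1$, so $\mathrm E[\Psi]\le2\mathrm E[\widehat{\mathfrak F}_S(H)]$. Changing one sample point changes each of $\Psi$ and $\widehat{\mathfrak F}_S(H)$ by at most $1/m$. Apply McDiarmid's inequality to each, with failure probability $\delta/2$. □

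The supremum defining $\widehat{\mathfrak F}_S(H)$ ranges over finitely many values, so it is attained. Choose $u(\sigma)$ so that $h^{u(\sigma)}$ agrees on $S$ with a maximizer. Given a partition $\mathcal P$, let $B(\sigma)$ be the cell containing $\sigma$. Call $i$ *inaccurate* for $\mathcal P$ if
$$\big\|h^{u(\sigma)}(x_i)-h^{u^{B(\sigma)}}(x_i)\big\|_\infty\ge\rho/12.$$
Let $\mathrm{err}(\mathcal P)$ be the expected number of inaccurate indices, and set
$$\varphi(s)=\max\{\mathrm{err}(\mathcal P):\mathcal P\text{ is }s\text{-concentrated}\}.$$
The function $\varphi$ is non-increasing, because (4) becomes stronger as $s$ grows.

**Lemma 1.** *If $\Omega(u(\sigma))\le\Omega_*$ for all $\sigma$ and $\int_0^\infty\varphi(s)\,ds\le A$, then $2m\widehat{\mathfrak F}_S(H)\le7\sqrt{A\,\Omega_*}$.*

*Proof.* Fix $s>0$ and an integer $J\ge1$, and put $\eta_j=2^{j-J}$. Let $\mathcal P_0$ be the partition with one cell. For $j=1,\dots,J$, obtain $\mathcal P_j$ from $\mathcal P_{j-1}$ by Proposition 1 at level $s\eta_j$. Since $0\le\omega\le\Omega_*$ by (3), telescoping gives
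$$\sum_{j=1}^J\frac{\mathrm{Ent}(\mathcal P_j)-\mathrm{Ent}(\mathcal P_{j-1})}{\eta_j}\le s\,\Omega_*.\tag{5}$$

Let $\varepsilon_j=\mathrm{err}(\mathcal P_j)$. Let $r_{j,i}$ be the margin at $z_i$ of $h^{u^B}$, where $B$ is the cell of $\mathcal P_j$ containing $\sigma$. Unless $i$ is inaccurate for $\mathcal P_j$, this differs from the margin of $h^{u(\sigma)}$ by less than $\rho/6$. Define
$$\zeta_i=1_{r_{J,i}\le\rho/6}-1_{r_{J,i}\ge5\rho/6},\qquad b_{j,i}=1_{r_{j,i}\le\rho/2}-1_{r_{j,i}>\rho/2},$$
and let $Z$ be the expected number of zero coordinates of $\zeta$.

If $h^{u(\sigma)}$ fits $\sigma_i$ at $z_i$, then $\zeta_i=\sigma_i$ or $i$ is inaccurate for $\mathcal P_J$. Since $2\cdot1_{\zeta_i=\sigma_i}-1=\sigma_i\zeta_i-1_{\zeta_i=0}$, it follows that
$$2m\widehat{\mathfrak F}_S(H)\le\mathrm E\langle\sigma,\zeta\rangle-Z+2\varepsilon_J.\tag{6}$$
If $\zeta_i=-b_{j,i}$, then $|r_{J,i}-r_{j,i}|\ge\rho/3$, so $i$ is inaccurate for $\mathcal P_j$ or for $\mathcal P_J$. Hence
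$$\mathrm E\|\zeta-b_j\|_2^2\le Z+4\varepsilon_j+4\varepsilon_J.\tag{7}$$

Consider the martingale $M_j=\mathrm E[\sigma\mid\mathcal P_j]$, with $M_0=0$. The vector $\zeta$ is $\mathcal P_J$-measurable and $b_{j-1}$ is $\mathcal P_{j-1}$-measurable. Therefore
$$\begin{aligned}\mathrm E\langle\sigma,\zeta\rangle&=\sum_{j=1}^J\mathrm E\langle M_j-M_{j-1},\,\zeta-b_{j-1}\rangle\\&\le\sum_{j=1}^J\frac{\mathrm E\|M_j\|_2^2-\mathrm E\|M_{j-1}\|_2^2}{2\eta_j}+\sum_{j=0}^{J-1}\eta_j\,\mathrm E\|\zeta-b_j\|_2^2.\end{aligned}\tag{8}$$
For any cell $B$ and $M=\mathrm E[\sigma\mid B]$, Jensen's inequality gives
$$\Pr[B]\,e^{\|M\|_2^2}\le\mathrm E[e^{\langle M,\sigma\rangle}]\le e^{\|M\|_2^2/2}.$$
Thus $\mathrm E\|M_j\|_2^2\le2\,\mathrm{Ent}(\mathcal P_j)$. As $1/\eta_j$ decreases, each $\mathrm E\|M_j\|_2^2$ with $j\ge1$ has a non-negative coefficient in the first sum of (8). That sum is therefore at most the left side of (5).

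Now combine (5)–(8). Since $\sum_{j<J}\eta_j<1$, the term $-Z$ in (6) absorbs all the terms $Z$ from (7), and
$$2m\widehat{\mathfrak F}_S(H)\le s\,\Omega_*+6\sum_{j=1}^J\eta_j\varphi(s\eta_j)+4m2^{-J}.$$
By monotonicity, $s\eta_j\varphi(s\eta_j)\le2\int_{s\eta_{j-1}}^{s\eta_j}\varphi$. Letting $J\to\infty$ gives the bound $s\Omega_*+12A/s$. Its infimum over $s$ is $\sqrt{48A\Omega_*}$. □

### 4.2. Bounds in terms of traces

A trace bound allows each base kernel to be very large at a few points, and these points may differ between kernels. The following lemma handles this.

**Lemma 2.** *Suppose that $\rho=24$, that $\mathrm{Tr}[\mathbf K_k]\le\tau$ for all $k$, and that every $u(\sigma)$ satisfies $\max_k\|f_k\|\le1$. If $L=\log(2ecp)$, then $\int_0^\infty\varphi(s)\,ds\le2579\,\tau$.*

*Proof.* Fix an $s$-concentrated partition and a sample point $x$. We bound the probability that $x$ is inaccurate by a function of $s$ that does not depend on the partition.

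Write $\mu,f$ for the components of $u(\sigma)$, and $\bar\mu,\bar f$ for those of the mean $u^B$ of its cell. The constraint $\|w_k\|\le\mu_k$ is convex, so $\|\bar f_k\|\le1$. Put
$$a_k=K_k(x,x),\qquad a_*=\max_ka_k,\qquad\alpha=\sum_k\mu_ka_k,\qquad\nu_k=\mathrm E[\mu_k]=\mathrm E[\bar\mu_k].$$
We may assume $a_*>0$. The reproducing property gives $\sum_y\bar f_{y,k}(x)^2\le a_k$.

Call $k$ *light* if $4\sqrt{a_k}\le s$, and *heavy* otherwise. Decompose $h^{u(\sigma)}(x)-h^{u^B}(x)=W+X'+X''$, where
$$W_y=\sum_k\mu_k(f_{y,k}-\bar f_{y,k})(x),$$
$$X'_y=\sum_{k\text{ heavy}}(\mu_k-\bar\mu_k)\bar f_{y,k}(x),\qquad X''_y=\sum_{k\text{ light}}(\mu_k-\bar\mu_k)\bar f_{y,k}(x).$$
Since $\rho/12=2$, inaccuracy requires $\|W\|_\infty\ge1$, $\|X'\|_\infty\ge\frac12$ or $\|X''\|_\infty\ge\frac12$.

*The term $W$.* On a fixed cell $B$, both $W_y$ and $\alpha$ are linear in $(\mu,w)$. Fix a sign, and suppose that $F=\{\sigma\in B:\pm W_y\ge1,\ \alpha\le s\}$ is non-empty. Both defining inequalities then hold at $u^F$. By the Cauchy–Schwarz inequality,
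$$1\le\Big(\sum_k\mu^F_ka_k\Big)\Big(\sum_k\mu^F_k\|f^F_{y,k}-\bar f_{y,k}\|^2\Big)\le\min(s,a_*)\,\frac{\mathrm{Div}(u^F,u^B)}L.$$
Apply (4), sum over classes and signs, and average over cells:
$$\Pr[\|W\|_\infty\ge1]\le\Pr[\alpha>s]+2ec\,e^{-L\max(1,\,s/a_*)}.\tag{9}$$
The integral of the right side over $s$ is $\mathrm E[\alpha]+(1+1/L)a_*/p\le\mathrm E[\alpha]+2a_*/p$.

*The heavy kernels.* We have $\|X'\|_\infty\le\sum_{k\text{ heavy}}(\mu_k+\bar\mu_k)\sqrt{a_k}$. By Markov's inequality,
$$\Pr[\|X'\|_\infty\ge\tfrac12]\le4\sum_k\nu_k\sqrt{a_k}\,1_{s<4\sqrt{a_k}}.\tag{10}$$
The right side integrates to $16\,\mathrm E[\alpha]$.

*The light kernels.* For any $\phi\in\mathbb R^p$ and non-empty $F\subseteq B$, the variational formula for relative entropy gives
$$\mathrm{KL}(\mu^F\|\bar\mu)\ge\mu^F\cdot\phi-\log\sum_k\bar\mu_ke^{\phi_k}\ge\mu^F\cdot\phi-\sum_k\bar\mu_k(e^{\phi_k}-1).$$
Taking $F$ to be the event below and using (4), we obtain, for every $t$,
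$$\Pr[(\mu-\bar\mu)\cdot\phi\ge t\mid B]\le\exp\Big(1-st+s\sum_k\bar\mu_k(e^{\phi_k}-1-\phi_k)\Big).\tag{11}$$
We use (11) twice, with $\phi_k=0$ for heavy $k$. Define
$$v_y=\frac{16}s\sum_{k\text{ light}}\bar\mu_k\bar f_{y,k}(x)^2,\qquad V=\sum_{k\text{ light}}\bar\mu_ka_k,\qquad U=\sum_{k\text{ light}}\bar\mu_ka_k^2.$$

First take $\phi_k=\pm4\lambda\bar f_{y,k}(x)/s$ and $t=2\lambda/s$, with $\lambda>0$. Since $e^{\lambda\xi}-1-\lambda\xi\le\xi^2e^\lambda$ for $|\xi|\le1$,
$$\Pr[\pm X''_y\ge\tfrac12\mid B]\le\exp(1-2\lambda+v_ye^\lambda).$$
This probability is at most $e^2v_y^2$. Indeed, for $0<v_y<1$ take $e^\lambda=1/v_y$, for $v_y=0$ let $\lambda\to\infty$, and for $v_y\ge1$ there is nothing to prove. As $\sum_yv_y\le16V/s$, summing over classes and signs introduces no dependence on $c$:
$$\Pr[\|X''\|_\infty\ge\tfrac12\mid B]\le\psi(V/s),\qquad\text{where }\psi(t)=\min\big(1,(64t)^2\big).$$

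The quantity $V$ depends on the partition, so we compare it with $\alpha$. If $sV^2\le16U$, then $\psi(V/s)\le2^{16}U/s^3$. Otherwise $U,V>0$, and we take $\phi_k=-\lambda a_k$, $t=\lambda V/2$ and $\lambda=V/(2U)$ in (11). Since $e^\xi-1-\xi\le\xi^2/2$ for $\xi\le0$,
$$\Pr[\alpha\le V/2\mid B]\le\exp\Big(1-\frac{sV^2}{8U}\Big)<\frac12.$$
In this case $\psi(V/s)\le2\,\mathrm E[\psi(2\alpha/s)\mid B]$. Adding the bounds from the two cases and averaging over cells gives
$$\Pr[\|X''\|_\infty\ge\tfrac12]\le2\,\mathrm E[\psi(2\alpha/s)]+\frac{2^{16}}{s^3}\sum_k\nu_ka_k^2\,1_{s\ge4\sqrt{a_k}}.\tag{12}$$
The two terms integrate to $512\,\mathrm E[\alpha]$ and $2048\,\mathrm E[\alpha]$.

*Summation.* The right sides of (9), (10) and (12) do not depend on the partition, so their sum over the sample points bounds $\varphi(s)$. For one point, their total integral is at most $2577\,\mathrm E[\alpha]+2a_*/p$. Summed over the sample, $\mathrm E[\alpha]$ gives $\sum_k\nu_k\mathrm{Tr}[\mathbf K_k]\le\tau$, and $a_*$ gives at most $p\tau$. □

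**Lemma 3.** *Let $T=\sup_{\mu\in\mathcal M}\mathrm{Tr}[\mathbf K_\mu]$. Then, for every sample $S$,*
$$\widehat{\mathfrak F}_S(H_{\mathcal M})\le\frac{C\Lambda}{m\rho}\sqrt{c\log(cp)\,T}.$$

*Proof.* Scaling $\Lambda$ and $\rho$ together, assume $\rho=24$. If $T=0$, all hypotheses vanish on $S$ and the left side is zero. Otherwise put $\tau=c\Lambda^2T$ and $t_k=\mathrm{Tr}[\mathbf K_k]$. Every $h\in H_{\mathcal M}$ has a parameter with
$$\sum_k\sqrt{t_k}\,\|w_k\|\le\Big(\sum_k\mu_kt_k\Big)^{1/2}\Big(\sum_k\mu_k\|f_k\|^2\Big)^{1/2}\le\sqrt\tau.\tag{13}$$
Discard the kernels with $t_k=0$, whose functions vanish on $S$. Replace each remaining $K_k$ by $\tau K_k/t_k$. This multiplies the norm of its Hilbert space by $\sqrt{t_k/\tau}$, so (13) becomes $\sum_k\|w_k\|\le1$. Choose new weights $\mu$ in the simplex with $\mu_k\ge\|w_k\|$.

The values of $h$ on $S$ are unchanged, all traces now equal $\tau$, and $\|f_k\|\le1$ for all $k$. Represent each maximizer in this way. With $\pi$ uniform and $L=\log(2ecp)$, we have $\Omega(u(\sigma))\le\log p+L\le2L$. Lemmas 1 and 2 give $2m\widehat{\mathfrak F}_S(H_{\mathcal M})\le7\sqrt{5158\,L\tau}$. □

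This yields our main result.

**Theorem 2.** *Let $\rho>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in H^1$ satisfies*
$$R(h)\le\widehat R_\rho(h)+\frac{C\Lambda}{m\rho}\sqrt{c\,\log(cN)\,T_{\gamma_0}}+3\sqrt{\frac{\log(2/\delta)}{2m}},\tag{14}$$
*where $N=\min(p,p'+p'')$.*

*Proof.* Since $H^1\subseteq H_\Pi$, Lemma 3 bounds $\widehat{\mathfrak F}_S(H^1)$ with $p$ kernels and trace $T_{\gamma_0}$. Every $K_\mu$ with $\mu\in\Pi$ is also a convex combination of the kernels at the vertices of $\Pi$. Taking these as base kernels, Lemma 3 gives the same bound with $p'+p''$ in place of $p$. Insert the smaller bound in Theorem 1. □

The assumptions, the trace term and the confidence term of (14) are those of (1). The norm constraint enters only through (13). Thus (14) also holds on the larger set defined by $\sum_y\|h_y\|_{K_\mu}^2\le\Lambda_2^2$ with $\Lambda_2=\sqrt c\,\Lambda$. This sum is the regularizer of M$^3$K, and in terms of it the complexity term is $\frac{C\Lambda_2}{m\rho}\sqrt{\log(cN)\,T_{\gamma_0}}$.

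Our constant is large, so earlier bounds can be numerically smaller for moderate $c$. They can be combined with ours at no cost. The ramp loss $\ell_h$ lies between $1_{\rho_h\le0}$ and $1_{\rho_h\le\rho}$, which gives $\mathrm{fit}_h(z,\sigma)-\frac12\le\sigma(\ell_h(z)-\frac12)$. Every bound on the empirical Rademacher complexity of the ramp loss therefore also bounds $\widehat{\mathfrak F}_S$, and one may use the minimum in Theorem 1.

### 4.3. Bounds in terms of diagonals

Define
$$\overline T=\sum_{i=1}^m\max_kK_k(x_i,x_i),\qquad\kappa_{\gamma_0}=\inf_{\pi\in\Delta}\ \sup_{\mu\in\mathcal M_1}\mathrm{KL}(\mu\|\pi).$$
For kernels with $K_k(x,x)\le1$, we have $\overline T\le m$.

**Lemma 4.** *Let $L=1$, and let $u,\bar u$ satisfy $\sum_k\mu_k\|f_{y,k}\|^2\le1$ and $\sum_k\bar\mu_k\|\bar f_{y,k}\|^2\le1$. Then, for every $x$,*
$$|h^u_y(x)-h^{\bar u}_y(x)|^2\le5\,\mathrm{Div}(u,\bar u)\max_kK_k(x,x).$$

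*Proof.* We have the identity
$$w_{y,k}-\bar w_{y,k}=(\sqrt{\mu_k}-\sqrt{\bar\mu_k})\big(\sqrt{\mu_k}f_{y,k}+\sqrt{\bar\mu_k}\bar f_{y,k}\big)+\sqrt{\mu_k\bar\mu_k}\,(f_{y,k}-\bar f_{y,k}).$$
Using the Cauchy–Schwarz inequality and $\sum_k(\sqrt{\mu_k}-\sqrt{\bar\mu_k})^2\le\mathrm{KL}(\mu\|\bar\mu)$,
$$\sum_k\|w_{y,k}-\bar w_{y,k}\|\le2\sqrt{\mathrm{KL}(\mu\|\bar\mu)}+\Big(\sum_k\mu_k\|f_{y,k}-\bar f_{y,k}\|^2\Big)^{1/2}\le\sqrt{5\,\mathrm{Div}(u,\bar u)}.$$
The reproducing property completes the proof. □

**Theorem 3.** *Let $\rho>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in H^1$ satisfies*
$$R(h)\le\widehat R_\rho(h)+\frac{C\Lambda}{m\rho}\sqrt{(c+\kappa_{\gamma_0})(\log c)\,\overline T}+3\sqrt{\frac{\log(2/\delta)}{2m}}.\tag{15}$$
*Moreover,*
$$\kappa_{\gamma_0}\le\min\Big(\log N,\ \inf_{\lambda\ge0}\log\sum_{k=1}^pe^{\lambda(\widetilde\gamma_k-\gamma_0)}\Big).$$

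*Proof.* By scaling, assume $\Lambda=1$. Take $L=1$ and any $\pi$ for which $\Omega_*=c+\sup_{\mu\in\mathcal M_1}\mathrm{KL}(\mu\|\pi)$ is finite. Choose $u(\sigma)$ as in Section 2, so that $\Omega(u(\sigma))\le\Omega_*$. The constraints $\sum_k\|w_{y,k}\|^2/\mu_k\le1$ are convex, so all conditional means of $u(\sigma)$ satisfy the assumption of Lemma 4.

Put $\beta_i=720\max_kK_k(x_i,x_i)/\rho^2$. Indices with $\beta_i=0$ are never inaccurate. For any other index, a class $y$, a sign, and a cell $B$ of an $s$-concentrated partition, let
$$F=\big\{\sigma\in B:\pm\big(h_y^{u(\sigma)}(x_i)-h_y^{u^B}(x_i)\big)\ge\rho/12\big\}.$$
If $F$ is non-empty, its defining inequality holds at $u^F$ by linearity. Lemma 4 then gives $\mathrm{Div}(u^F,u^B)\ge1/\beta_i$. By (4),
$$\int_0^\infty\varphi(s)\,ds\le\sum_{i:\beta_i>0}\int_0^\infty\min\big(1,2ec\,e^{-s/\beta_i}\big)\,ds=\frac{720\log(2e^2c)\,\overline T}{\rho^2}.$$
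Apply Lemma 1, take the infimum over $\pi$, and use Theorem 1. This proves (15).

For the last claim, the uniform $\pi$ gives $\kappa_{\gamma_0}\le\log p$. If $\pi$ is the average of the vertices of $\Pi$, then $\mu\le(p'+p'')\pi$ coordinatewise on $\Pi$, which gives $\log(p'+p'')$. Finally, for $\pi_k\propto e^{\lambda\widetilde\gamma_k}$, use $\mathrm{KL}(\mu\|\pi)\le\sum_k\mu_k\log(1/\pi_k)$ and $\mu\cdot\widetilde\gamma\ge\gamma_0$. □

For kernels with unit diagonal, $T_{\gamma_0}=m$ for every $\gamma_0$, so the trace does not register the kernel margin constraint. The quantity $\kappa_{\gamma_0}$ does. It is non-increasing in $\gamma_0$ and vanishes when $\mathcal M_1$ is a single point.

## 5. Lower bounds

We show that each of the terms $c\log c$, $c\log p$ and $\log c\,\log p$ is necessary in the bound where it appears. Fix an integer $n\ge\log_2c$ and put $r=\lfloor\log_2(\lfloor c/2\rfloor+1)\rfloor$. Then $1\le r\le n$, $2^r\le c$ and $r=\Theta(\log c)$.

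We say that a family of kernels *shatters* a finite set $\mathcal Z$ if, for every $\chi:\mathcal Z\to\{0,1\}$, there are weights $\mu$ in the simplex and functions $g_1,\dots,g_c$ of $K_\mu$-norm at most $3$ with
$$\rho_g(x,c)\le0\ \text{ if }\chi(x)=1,\qquad\rho_g(x,c)\ge\frac1{6\sqrt n}\ \text{ if }\chi(x)=0.$$
We define kernels by feature maps and bound norms by (2). Classes that a construction does not use receive the zero function.

The first construction is a margin analogue of the $c\log c$ phenomenon for $c$-fold unions (Eisenstat & Angluin, 2007).

**Lemma 5.** *One kernel with unit diagonal can shatter $n\lceil c/2\rceil r$ points.*

*Proof.* Take the points $(b,t)\in[n\lceil c/2\rceil]\times[r]$, with features $(\mathbf e_b,\mathbf e_t)/\sqrt2$. Given $\chi$, assign to $b$ the pattern $\chi(b,\cdot)\in\{0,1\}^r$. For each non-zero pattern, split its indices into as few groups of size at most $n$ as possible. The total number of groups is strictly less than $\lceil c/2\rceil+2^r-1\le c$. Each group $I$, with pattern $v$, can thus have its own class $y<c$. Set
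$$g_y(b,t)=\frac{1_{b\in I}+v_t}{\sqrt n},\qquad g_c=\frac3{2\sqrt n}.$$
The squared norms are at most $2(n+r)/n\le4$ and $9r/(2n)\le9/2$. If $\chi(b,t)=1$, the group containing $b$ scores $2/\sqrt n$. Otherwise, every class $y<c$ scores at most $1/\sqrt n$. □

The second construction lets each class select its own kernels.

**Lemma 6.** *Let $s=n(c-1)$ and $q\ge1$. There are $s2^q$ kernels that shatter $[s]\times[q]$. Each has diagonal at most $1+s$ on one block $\{a\}\times[q]$ and equal to $1$ elsewhere.*

*Proof.* For $a\in[s]$ and $\theta\in\{0,1\}^q$, use the feature map
$$\Phi_{a,\theta}(a',l)=\big(1,\ \sqrt s\,\theta_l1_{a'=a}\big).$$
Given $\chi$, let $\mu$ be uniform on the $s$ kernels $(a,\chi(a,\cdot))$. Split $[s]$ into sets $I_1,\dots,I_{c-1}$ of size $n$. On the $a$th selected kernel, give class $y<c$ the weight vector $(0,\sqrt{s/n}\,1_{a\in I_y})$, and give class $c$ the vector $(1/(2\sqrt n),0)$. Then
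$$g_y(a,l)=\frac{\chi(a,l)1_{a\in I_y}}{\sqrt n},\qquad g_c=\frac1{2\sqrt n},$$
and all norms are at most $1$. □

The third construction stores nearly orthogonal codewords in the choice of kernels and decodes them with the maximum over classes. Feldman (2016) uses maxima over codewords in a similar way for stochastic convex optimization.

**Lemma 7.** *Let $s=192n^2r$ and $q\ge1$. There are $s2^q$ kernels with unit diagonal that shatter $nrq$ points.*

*Proof.* Draw independent uniform signs $\xi_{a,b}$ and $\epsilon_{a,v}$ for $a\in[s]$, $b\in[n]$ and $v\in\{0,1\}^r$. For a list $\mathbf v=(v^1,\dots,v^n)$ of elements of $\{0,1\}^r$, put
$$\theta_a(\mathbf v)=\mathrm{sign}\Big(\sum_b\xi_{a,b}\,\epsilon_{a,v^b}\Big),\qquad\text{with }\mathrm{sign}(0)=1.$$
Let $\beta=\frac1n\mathrm E|\sum_b\xi_{1,b}|$. Khintchine's inequality (Szarek, 1976) gives $1/\sqrt{2n}\le\beta\le1/\sqrt n$.

For fixed $a$ and $\mathbf v$, the $n$ products $\xi_{a,b}\epsilon_{a,v^b}$ are independent uniform signs, and they are jointly independent of $\epsilon$. By symmetry in $b$,
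$$\mathrm E[\theta_a(\mathbf v)\xi_{a,b}\epsilon_{a,v}]=\beta\,\mathrm E[\epsilon_{a,v^b}\epsilon_{a,v}]=\beta1_{v=v^b}.$$
By Hoeffding's inequality, the estimate
$$\Big|\frac1s\sum_a\theta_a(\mathbf v)\xi_{a,b}\epsilon_{a,v}-\beta1_{v=v^b}\Big|\le\frac\beta4\tag{16}$$
fails with probability at most $2e^{-s\beta^2/32}\le2e^{-3nr}$. There are $n2^{r(n+1)}$ triples $(\mathbf v,b,v)$, and $2n2^{r(n+1)}\le2^{3nr}$. We can therefore fix signs for which (16) holds for all triples.

Take the points $(l,b,t)\in[q]\times[n]\times[r]$. For $a\in[s]$ and $\theta\in\{-1,+1\}^q$, use the feature map
$$\Phi_{a,\theta}(l,b,t)=(\theta_l\xi_{a,b},\ \mathbf e_t)/\sqrt2.$$
Given $\chi$, let $\mathbf v_l=(\chi(l,b,\cdot))_{b\in[n]}$, and let $\mu$ be uniform on the $s$ kernels $(a,(\theta_a(\mathbf v_l))_{l\in[q]})$. Assign a class other than $c$ to each non-zero $v\in\{0,1\}^r$, with weight vector $\sqrt2(\epsilon_{a,v},\beta v)$ on the $a$th selected kernel. Its score is
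$$g_v(l,b,t)=\frac1s\sum_a\theta_a(\mathbf v_l)\xi_{a,b}\epsilon_{a,v}+\beta v_t,$$
and its squared norm is at most $2(1+\beta^2r)\le4$. Set $g_c=3\beta/2$, which has squared norm at most $9/2$.

If $\chi(l,b,t)=1$, then by (16) the class $v=\chi(l,b,\cdot)$ scores at least $7\beta/4$. If $\chi(l,b,t)=0$, no $v$ satisfies both $v=\chi(l,b,\cdot)$ and $v_t=1$, so every competing class scores at most $5\beta/4$. The margin is then at least $\beta/4\ge1/(6\sqrt n)$. □

**Theorem 4.** *There is a universal constant $C_0$ with the following property. Let $c\ge2$, $p\ge1$, $\Lambda>0$ and $\gamma_0<\frac12$. Let $n$ be an integer with $\log_2c\le n\le\max(c,p^{1/8})$, and put $\rho=\Lambda/(20\sqrt n)$. Let*
$$\text{(a)}\quad G=c\log(cp)\qquad\text{or}\qquad\text{(b)}\quad G=(c+\log p)\log c.$$
*For every $m\ge C_0nG$, there are a distribution and $p$ base kernels with $\mathcal M_1=\Delta$, $N=p$ and $\kappa_{\gamma_0}=\log p$ such that, with probability at least $2^{-8}$, we have $T_{\gamma_0}\le2m$ and*
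$$\sup_{h\in H^1}\big(R(h)-\widehat R_\rho(h)\big)\ge\frac{\Lambda}{C_0\,\rho}\sqrt{\frac Gm}.$$
*In case (b), all base kernels have unit diagonal.*

*Proof. The kernels.* Use Lemma 5 if $p\le c^{64}$, and also in case (b) if $\log p\le c$. Otherwise set $q=\lfloor\frac12\log_2p\rfloor$, and use Lemma 6 in case (a) and Lemma 7 in case (b). In these last two situations, each of $c$, $n$, $r$ and $192$ is at most $p^{1/8}$. Hence $s\le\sqrt p$ and $s2^q\le p$. Repeat kernels if needed to have exactly $p$. In every case the shattered set $\mathcal Z$ has size $d=\Theta(nG)$, so $m\ge4d$ when $C_0$ is large.

*The distribution.* Give each $x\in\mathcal Z$ the label $c$ and mass $1/(2d)$. Add points $o_1,\dots,o_{c-1}$, where $o_y$ has label $y$ and mass $1/(2(c-1))$. Extend every kernel so that the features of these points are orthonormal and orthogonal to those of $\mathcal Z$.

For any $K=K_\mu$ and any competing class $y'$, we have $\gamma_K(o_y,y,y')=1$. For $x\in\mathcal Z$, we have $\gamma_K(x,c,y')=\frac1d\sum_{x'\in\mathcal Z}K(x,x')$, whose average over $x$ is non-negative because $K$ is positive semi-definite. Thus $\overline\gamma_{K_\mu}\ge\frac12$ and $\widetilde\gamma_k\ge\frac12$. It follows that $\mathcal M_1=\Delta$, $N=p$ and $\kappa_{\gamma_0}=\log p$.

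*The deviation.* Let $m_x$ count the occurrences of $x\in\mathcal Z$ in $S$. Set $\chi(x)=0$ exactly when $m_x>m/(2d)$. Take the corresponding $g$, extended by zero at the points $o_y$, and let $h=\Lambda g/3\in H^1$. Its margin is at least $\Lambda/(18\sqrt n)>\rho$ where $\chi=0$, and non-positive everywhere else. Therefore
$$R(h)-\widehat R_\rho(h)=\Gamma:=\frac1m\sum_{x\in\mathcal Z}\Big(m_x-\frac m{2d}\Big)_+.$$
The centered binomial variable $X=m_x-m/(2d)$ has variance $v\in[m/(4d),m/(2d)]$, so $v\ge1$ and $\mathrm E[X^4]\le3v^2+v\le4v^2$. By Hölder's inequality, $\mathrm E|X|\ge v^{3/2}/\mathrm E[X^4]^{1/2}\ge\sqrt v/2$. Hence $\mathrm E[\Gamma]\ge\frac18\sqrt{d/m}$, while $\mathrm E[\Gamma^2]\le d^2v/m^2\le d/(2m)$. The Paley–Zygmund inequality gives
$$\Pr\Big[\Gamma\ge\tfrac1{16}\sqrt{d/m}\Big]\ge2^{-7}.$$
Since $d=\Theta(nG)$ and $\sqrt n=\Lambda/(20\rho)$, this deviation has the required size.

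*The traces.* For the kernels of Lemmas 5 and 7, every trace equals $m$. For those of Lemma 6, a trace is at most $m+sm_a$, where $m_a$ counts the sample points in block $a$ and is binomial with mean $m/(2s)$. By Chernoff's bound,
$$\Pr[T_{\gamma_0}>2m]\le se^{-m/(6s)}\le\sqrt p\,(cp)^{-C_0/6}\le2^{-8}$$
for large $C_0$. Subtracting this from $2^{-7}$ completes the proof. □

Fix any $\delta<2^{-8}$, so that the confidence term is $O(1/\sqrt m)$. By Theorem 4, no bound of the form (14) or (15) that holds for all margins can have a factor of smaller order in $(c,p)$. In particular, $\overline T$ cannot be replaced by $T_{\gamma_0}$ in (15).

## 6. Conclusion

The optimal factor in margin bounds for multi-class multiple kernel learning is $\Theta(\sqrt{c\log(cp)})$ under a trace constraint and $\Theta(\sqrt{(c+\log p)\log c})$ under a pointwise constraint. Our lower bounds concern guarantees that hold uniformly over the hypothesis set. They leave room for finer bounds for a particular algorithm, for hypotheses with small empirical margin loss, and for margins outside the range of Theorem 4.
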